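# Molecular Noise in Synaptic Communication: A Counterexample and a Short Proof of a Corrected State Reduction Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lotter, Schäfer, and Schober describe receptor activation in a synapse by a chemical master equation (CME) and state two theorems. The first gives the mean and variance of the linearized postsynaptic membrane potential (PSP). It follows in full from a three-line textbook argument. The second asserts that their truncation of the CME has $\ell_1$ error below $4\epsilon$ on every time interval. We show that this assertion is false: for each $0<\epsilon\le 1/6$, there is an instance of their model, with a long time step, in which the error exceeds $1-2\epsilon$. We then prove the $4\epsilon$ bound for modified truncation thresholds, for all rates and all time steps. The proof counts Poisson clocks that do not ring and needs no negative dependence. For the original thresholds, we recover the bound assuming a short time step and fixed-time tail estimates for the receptor occupancy.

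## I. Introduction

In a chemical synapse, neurotransmitters (NTs) bind reversibly to postsynaptic receptors until enzymes remove them. Lotter, Schäfer, and Schober [1], [2] model this process by a CME for the number of surviving NTs and the number of occupied receptors. Theorem 1 of [1] converts the first two moments of the occupancy into those of the PSP. To compute these moments, the CME is solved on a rectangle of states that changes from one time interval to the next. The accuracy guarantee for this scheme is Theorem 2 of [1], which is the main subject of the present paper.

Truncations of this kind originate in the finite state projection of Munsky and Khammash [3] and its version for several time intervals [4]. The error is known to be an exit probability; see Kuntz *et al.* [5, Thm. 2.5]. Wolf *et al.* [6] place moving windows using a deterministic forecast, and Dendukuri *et al.* [7] control the error through probability fluxes. Closest to our approach, Ballif *et al.* [8] bound the truncation error by coupling a reaction network to one-dimensional chains. For the synaptic CME, such comparison variables can be read off directly from a Poisson clock construction in the style of Harris [9].

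The argument in [1, App. B] infers binomial tail bounds at fixed times from negative correlations between molecules. Even if these bounds are granted, they do not control the error. A process can be unlikely to lie outside a rectangle at any given time and still be almost certain to leave it at some time. This gap cannot be closed, so we do not prove Theorem 2 of [1] as stated. Our results are the following.

1. Theorem 1 of [1] is proved in full without Riemann sums. The argument is standard, and no novelty is claimed for it.
2. Theorem 2 of [1] is disproved within the model of [1]. It remains false with any absolute constant in place of 4.
3. Its conclusion is proved for modified thresholds, with no restriction on the rates, the step, or $\epsilon$. The new bound also covers the discarded states and extends to the iterated scheme.
4. For the original thresholds, a bound depending on the step is proved, conditional on the tail estimates asserted in [1].

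Section II fixes the model, and Section III treats the PSP. Section IV contains the results on state reduction, which are evaluated for the parameters of [1] in Section V. Section VI concludes. The longer proofs are in the Appendix. The proof of the corrected bound consists of Lemma 1 and Appendix B only.

## II. System Model

### A. The Chemical Master Equation

Suppose that $N_0$ NTs are released towards $C$ receptors. Let $N(t)$ be the number of undegraded NTs and $O(t)$ the number of occupied receptors. The Markov chain $X(t)=(N(t),O(t))$ starts at $(N_0,0)$ and takes values $(n,o)$ with $n\le N_0$ and $0\le o\le\min(n,C)$. Its transitions are

$$
(n,o)\to\begin{cases}
(n,o+1)&\text{at rate }\kappa_{\rm a}(t)(n-o)(C-o),\\
(n,o-1)&\text{at rate }\kappa_{\rm d}\,o,\\
(n-1,o)&\text{at rate }\kappa_{\rm e}(n-o).
\end{cases}\tag{1}
$$

Here $\kappa_{\rm d},\kappa_{\rm e}\ge0$ are constants, and $\kappa_{\rm a}(t)\ge 0$ is piecewise continuous. The law $\boldsymbol\pi(t)$ of $X(t)$ solves the CME $\dot{\boldsymbol\pi}=\boldsymbol A(t)\boldsymbol\pi$, where $\boldsymbol A(t)$ is the rate matrix of (1).

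### B. Representation by Poisson Clocks

Label the NTs and the receptors, and introduce the following independent Poisson clocks.

- Each NT has a *degradation clock* of rate $\kappa_{\rm e}$. A ring removes the NT if it is solute, that is, present and unbound.
- Each receptor has a *release clock* of rate $\kappa_{\rm d}$. A ring releases the NT bound to it, if there is one.
- Each NT–receptor pair has a *binding clock* of rate $\kappa_{\rm a}(t)$. A ring binds the pair if the NT is solute and the receptor is free.

All other rings are ignored. Adding the rates of the effective clocks gives (1), so this construction realizes $X$.

### C. The Deterministic Model

In [1], the binding rate and the thresholds are derived from a concentration $c(x,t)$ on $[0,a]$ and a mean-field occupancy $\bar o(t)$, which solve

$$
\begin{gathered}
\partial_tc=D\partial_{xx}c-\kappa_{\rm e}c,\qquad \partial_xc(0,t)=0,\\
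-D\partial_xc(a,t)=\dot{\bar o}(t)=\tilde\kappa\,(C-\bar o(t))\,c(a,t)-\kappa_{\rm d}\bar o(t),
\end{gathered}\tag{2}
$$

with $c(\cdot,0)=N_0\delta$ and $\bar o(0)=0$. We mean the physical solution: it is classical for $t>0$, has $c(a,\cdot)$ continuous on $[0,\infty)$, and satisfies $c\ge0$ and $0\le\bar o\le C$. One then sets

$$
\bar n(t)=\bar o(t)+\int_0^ac(x,t)\,dx,\qquad
\kappa_{\rm a}(t)=\frac{\tilde\kappa\,c(a,t)}{\int_0^ac(x,t)\,dx}.\tag{3}
$$

We need (2) and (3) only when discussing the original thresholds.

## III. Postsynaptic Membrane Potential

For membrane constants $\alpha$ and $\beta$, the linearized PSP of [1] is

$$
V(t)=\int_0^th(t-\tau)O(\tau)\,d\tau,\qquad h(u)=\beta e^{-\alpha u}.
$$

Write $K_{OO}(\tau_1,\tau_2)=\operatorname{Cov}(O(\tau_1),O(\tau_2))$.

**Theorem 1** ([1, Thm. 1]). *For every $t\ge0$,*

$$
\begin{aligned}
\mathbb E[V(t)]&=\int_0^th(t-\tau)\,\mathbb E[O(\tau)]\,d\tau,\\
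\operatorname{Var}(V(t))&=\int_0^t\!\!\int_0^th(t-\tau_1)h(t-\tau_2)K_{OO}(\tau_1,\tau_2)\,d\tau_2\,d\tau_1 .
\end{aligned}
$$

*Proof:* The process $O$ is bounded and right-continuous, so Fubini's theorem gives the mean. Hence $V(t)-\mathbb E[V(t)]=\int_0^th(t-\tau)(O(\tau)-\mathbb E[O(\tau)])\,d\tau$. Write the square of this expression as a double integral and apply Fubini's theorem again. ∎

This is the usual calculation for a linear filter with random input [10].

## IV. Solving the Chemical Master Equation

### A. The Truncation Error

Fix $\Delta t>0$, and put $t_k=(k-1)\Delta t$ and $I_k=[t_k,t_{k+1}]$. Given a set of states $S$ and a nonnegative vector $\boldsymbol\mu$, the truncated CME on $I_k$ is

$$
\frac{d\hat{\boldsymbol\pi}}{dt}=\boldsymbol A(t)|_S\,\hat{\boldsymbol\pi},\qquad \hat{\boldsymbol\pi}(t_k)=\boldsymbol\mu|_S.\tag{4}
$$

The restriction deletes all rows, columns, and entries indexed outside $S$. We extend $\hat{\boldsymbol\pi}$ by zeros when necessary. Let $E_t$ be the event that $X(s)\notin S$ for some $s\in[t_k,t]$, and let $\Pr_y$ refer to the chain started from $y$ at time $t_k$. The next lemma is known, cf. [5, Thm. 2.5].

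**Lemma 1.** *For $t\in I_k$,*

$$
\hat\pi(x,t)=\sum_y\mu(y)\Pr\nolimits_y\{X(t)=x,\ E_t^{\,c}\}.\tag{5}
$$

*In particular, if $\boldsymbol\mu=\boldsymbol\pi(t_k)$, then*

$$
\|\boldsymbol\pi(t)-\hat{\boldsymbol\pi}(t)\|_1=\Pr\{E_t\},\qquad
\|\boldsymbol\pi(t)|_S-\hat{\boldsymbol\pi}(t)\|_1=\Pr\{E_t,\ X(t)\in S\}.\tag{6}
$$

*Proof:* Make all states outside $S$ absorbing. The forward equations of the resulting chain on $S$ are exactly (4), which proves (5). For $\boldsymbol\mu=\boldsymbol\pi(t_k)$, it follows that $\pi(x,t)-\hat\pi(x,t)=\Pr\{X(t)=x,\ E_t\}$. Summing over $x$ gives (6). ∎

### B. Failure of the Original Bound

Let $B(m,p)$ denote a binomial random variable. For $\epsilon>0$, the rectangle of [1, Eqs. (36)–(40)] is $S_k=[N_{\min},N_{\max}]\times[O_{\min},O_{\max}]$, where

$$
\begin{aligned}
N_{\min}&=\max\{j:\Pr\{B(N_0,\bar n(t_{k+1})/N_0)\le j\}<\epsilon\},\\
N_{\max}&=\min\{j:\Pr\{N(t_k)\ge j\}<\epsilon\},\\
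O_{\min}&=\max\{j:\max_{t\in I_k}\Pr\{B(C,\bar o(t)/C)\le j\}<\epsilon\},\\
O_{\max}&=\min\{j:\max_{t\in I_k}\Pr\{B(C,\bar o(t)/C)\ge j\}<\epsilon\}.
\end{aligned}\tag{7}
$$

If no admissible $j$ exists, the corresponding side is not truncated, as in [1, Sec. IV-D]. Theorem 2 of [1] asserts that, for all $k$ and $\epsilon$, the solution of (4) with $S=S_k$ and $\boldsymbol\mu=\boldsymbol\pi(t_k)$ satisfies

$$
\|\boldsymbol\pi(t)|_{S_k}-\hat{\boldsymbol\pi}(t)\|_1<4\epsilon\qquad\text{for all }t\in I_k.\tag{8}
$$

**Theorem 2.** *Let $0<\epsilon\le1/6$ and $N_0=C=2$. There are positive parameters in (2) and a step $\Delta t$ such that, for $k=1$ and $\kappa_{\rm a}(t)$ given by (3),*

$$
\|\boldsymbol\pi(\Delta t)|_{S_1}-\hat{\boldsymbol\pi}(\Delta t)\|_1>1-2\epsilon\ge4\epsilon .
$$

*The same holds if $\bar n$ and $\bar o$ in (7) are replaced by the exact means of $N$ and $O$.*

*Proof:* The construction is given in Appendix A. ∎

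In the example, binding is so weak that (7) discards the state $(2,2)$. Over a long interval, the chain nevertheless visits this state and returns with high probability. The truncated equation loses all such paths.

### C. Corrected Adaptive State Reduction

We now choose thresholds that control the whole path on $I_k$. The probabilities that a clock of each type does not ring during $I_k$ are

$$
q_{\rm e}=e^{-\kappa_{\rm e}\Delta t},\qquad q_{\rm d}=e^{-\kappa_{\rm d}\Delta t},\qquad q_{\rm a}=\exp\Big(-\int_{I_k}\kappa_{\rm a}(s)\,ds\Big).
$$

For a nonnegative vector $\boldsymbol\mu$, let $W_k(\boldsymbol\mu)$ be the set of states in $[N_-,N_+]\times[O_-,O_+]$, where

$$
\begin{aligned}
N_-&=\max\Big\{j:\sum_{n,o}\mu(n,o)\Pr\{B(n,q_{\rm e})<j\}<\epsilon\Big\},\\
N_+&=\min\Big\{j:\sum_{n>j,\;o}\mu(n,o)<\epsilon\Big\},\\
O_-&=\max\Big\{j:\sum_{n,o}\mu(n,o)\Pr\{B(o,q_{\rm d})<j\}<\epsilon\Big\},\\
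O_+&=\min\Big\{j:\sum_{n,o}\mu(n,o)\Pr\{C-B(C-o,q_{\rm a}^{\,n})>j\}<\epsilon\Big\}.
\end{aligned}\tag{9}
$$

The index $j$ ranges over $\{0,\dots,N_0\}$ in the first two lines and over $\{0,\dots,C\}$ in the last two. Each sum vanishes at one end of its range, so all four thresholds exist. For $\boldsymbol\mu=\boldsymbol\pi(t_k)$, they depend only on the rates, $\Delta t$, $\epsilon$, and the vector that is assumed known in [1, Thm. 2].

**Theorem 3.** *For arbitrary rates in (1), $\Delta t>0$, $\epsilon>0$, and $k\in\mathbb N$, the thresholds (9) have the following properties.*

*(a) The solution of (4) with $\boldsymbol\mu=\boldsymbol\pi(t_k)$ and $S=W_k(\boldsymbol\mu)$ satisfies*

$$
\|\boldsymbol\pi(t)|_S-\hat{\boldsymbol\pi}(t)\|_1\le\|\boldsymbol\pi(t)-\hat{\boldsymbol\pi}(t)\|_1<4\epsilon\qquad\text{for all }t\in I_k.
$$

*(b) Put $\boldsymbol\mu_1=\boldsymbol\pi(0)$. For $l=1,2,\dots$, let $\hat{\boldsymbol\pi}^{(l)}$ solve (4) on $I_l$ with $\boldsymbol\mu=\boldsymbol\mu_l$ and $S=W_l(\boldsymbol\mu_l)$, and put $\boldsymbol\mu_{l+1}=\hat{\boldsymbol\pi}^{(l)}(t_{l+1})$. Then*

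$$
\|\boldsymbol\pi(t)-\hat{\boldsymbol\pi}^{(k)}(t)\|_1<4k\epsilon\qquad\text{for all }t\in I_k .
$$

*Proof:* The argument is given in Appendix B. ∎

Part (a) is the corrected form of (8). Part (b) covers the scheme as it is run in practice, where the exact law is available only at time zero.

### D. Size of the Reduced State Space

Put $w_m=\sqrt{(m/2)\ln(2/\epsilon)}$.

**Proposition 1.** *Let $0<\epsilon<1$. Suppose that $\boldsymbol\mu$ has total mass at most 1 and mass less than $\epsilon/2$ outside an integer rectangle $[n_1,n_2]\times[o_1,o_2]\subseteq[0,N_0]\times[0,C]$. Then*

$$
\begin{aligned}
N_-&\ge q_{\rm e}n_1-w_{N_0},& N_+&\le n_2,\\
O_-&\ge q_{\rm d}o_1-w_C,& O_+&\le C-q_{\rm a}^{\,n_2}(C-o_2)+w_C .
\end{aligned}
$$

*Proof:* The bound on $N_+$ is immediate. Hoeffding's inequality [11] states that $\Pr\{B(m,p)\le mp-w\}\le e^{-2w^2/m}$ for $m\ge1$ and $w>0$. Take $j=\max\{0,\lceil q_{\rm e}n_1-w_{N_0}\rceil\}$ in the first line of (9). The states inside the given rectangle contribute at most $\epsilon/2$ to the sum, and the others contribute less than $\epsilon/2$. Hence $N_-\ge j$. Applying the same argument to $B(o,q_{\rm d})$ and $B(C-o,q_{\rm a}^{\,n})$ bounds $O_-$ and $C-O_+$ from below. ∎

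Thus the window exceeds the bulk of $\boldsymbol\mu$ by at most a drift term and a square-root margin. If $q_{\rm e}$, $q_{\rm d}$, or $q_{\rm a}^{\,n}$ is close to zero, the corresponding threshold may discard nothing. Theorem 3 still holds in that case, but a shorter step is needed to save work on that side.

### E. A Conditional Bound for the Original Thresholds

The following statement shows what the fixed-time estimates asserted in [1, App. B] do imply.

**Proposition 2.** *Use the thresholds (7) and $\boldsymbol\mu=\boldsymbol\pi(t_k)$. Assume for all $s\in I_k$ that $\Pr\{O(s)>O_{\max}\}<\epsilon$ and, if $O_{\min}>0$, that $\Pr\{O(s)\le O_{\min}\}<\epsilon$. Then*

$$
\|\boldsymbol\pi(t)|_{S_k}-\hat{\boldsymbol\pi}(t)\|_1<2(1+\kappa_{\rm d}C\Delta t)\,\epsilon\qquad\text{for all }t\in I_k .
$$

*In particular, (8) holds under these assumptions if $\kappa_{\rm d}C\Delta t\le1$.*

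*Proof:* The argument is given in Appendix C. ∎

We do not establish these assumptions. The negative correlation invoked for them in [1] does not follow from (1) alone. For example, take $N_0=3$ and $C=2$, and keep $\kappa_{\rm a}=0$ until $e^{-\kappa_{\rm e}t}=1/3$. Then apply a binding pulse whose duration tends to zero and whose integral tends to infinity. The occupancy after the pulse converges in law to $\min\{2,B(3,1/3)\}$. By symmetry, the covariance of the two occupancy indicators tends to $7/27-(13/27)^2=20/729>0$. Unlike Theorem 2, this example uses a freely chosen binding rate rather than (3).

## V. Numerical Examples

The default values in [1] are $N_0=2000$, $C=203$, $\kappa_{\rm d}=8.5\times10^{-3}\,\mu\mathrm s^{-1}$, $\kappa_{\rm e}=10^{-3}\,\mu\mathrm s^{-1}$, $\Delta t=50\,\mu\mathrm s$, and $\epsilon=5\times10^{-11}$.

With the corrected thresholds, Theorem 3(b) guarantees a truncation error below $4\times10^{-9}$ throughout the first millisecond. For $k=1$, Proposition 1 gives $N_-\ge1747$, so at most 254 of the 2001 values of $N$ are retained.

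With the original thresholds, $\kappa_{\rm d}C\Delta t\approx86.3$. If the assumptions of Proposition 2 hold, the error per interval is below $175\epsilon<10^{-8}$. Theorem 2 therefore refutes the general guarantee, but does not indicate that the numerical results in [1] are inaccurate.

## VI. Conclusion

The PSP moment formulas of [1] follow directly from Fubini's theorem. The $4\epsilon$ bound of [1] fails in general because the truncation error depends on entire paths, while the occupancy thresholds look at single instants. With the modified thresholds (9), the bound holds for all parameters by a union bound over four events. Whether the assumptions of Proposition 2 hold in biologically relevant regimes is left open.

## Appendix

### A. Proof of Theorem 2

Put $\rho=e^{-2}(1-e^{-\epsilon/20})^4$, and choose an integer $m\ge2$ with $(1-\rho)^{m-1}<\epsilon$. Set

$$
D=a=\kappa_{\rm d}=1,\qquad \tilde\kappa=\frac{\epsilon}{10},\qquad \kappa_{\rm e}=\frac{\epsilon}{4m},\qquad \Delta t=m .
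$$

In Step 3 we verify that (2) and (3) give

$$
\bar o\le\frac\epsilon2\ \text{ and }\ \kappa_{\rm a}\le\frac\epsilon5\ \text{ on }[0,m],\qquad \kappa_{\rm a}\ge\frac\epsilon{20}\ \text{ on }[1,m].\tag{10}
$$

*Step 1: The rectangle.* By (1) and (10), $\frac{d}{dt}\mathbb E[O]\le4\epsilon/5-\mathbb E[O]$, so $\mathbb E[O(t)]\le4\epsilon/5$ on $[0,m]$. Since $\Pr\{B(2,p)\ge1\}\le2p$, formula (7) gives $O_{\max}=1$, whether it is evaluated with $\bar o$ or with $\mathbb E[O]$. Both means vanish at $t=0$, so $O_{\min}=0$. Also $N_{\min}\le2$, and $N_{\max}=2$ because $N(0)=2$. Hence $S_1$ contains $(2,0)$ and $(2,1)$, but not $(2,2)$.

*Step 2: Exit and return.* For $j=1,\dots,m-1$, let $G_j$ be the event that, during $(j,j+1]$, all four binding clocks ring and neither release clock rings. These events are independent, and each has probability at least $\rho$ by (10). Consider three conditions:

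- No degradation clock rings in $[0,m]$. This fails with probability at most $2\kappa_{\rm e}m=\epsilon/2$.
- Some $G_j$ occurs. This fails with probability less than $\epsilon$.
- $O(m)\le1$. This fails with probability at most $\mathbb E[O(m)]/2\le2\epsilon/5$.

All three hold with probability greater than $1-2\epsilon$. Suppose they do, and let $G_j$ occur. Then $X(j+1)=(2,2)$. Otherwise, some NT would be solute and some receptor free at time $j+1$. As nothing was released, both would have been available throughout $(j,j+1]$, and the ring of their binding clock would have bound them.

Thus the chain leaves $S_1$, while $X(m)\in\{(2,0),(2,1)\}\subseteq S_1$. The second identity in (6) gives the claim.

*Step 3: Verification of (10).* Let $f(t)=\tilde\kappa(2-\bar o(t))c(1,t)\ge0$ and $F=\max_{[0,m]}f$. From $\dot{\bar o}=f-\bar o$ we obtain $0\le\bar o\le F$ and $|\dot{\bar o}|\le F$ on $[0,m]$.

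Define $c_j(t)=\int_0^1c(x,t)\cos(j\pi x)\,dx$ and $\lambda_j=\kappa_{\rm e}+j^2\pi^2$. Integration by parts in (2) gives $\dot c_j=-\lambda_jc_j-(-1)^j\dot{\bar o}$, with $c_j(0)=2$. Solving these equations and summing the cosine series at $x=1$ yields, for $0<t\le m$,

$$
c(1,t)-c_0(t)=4\sum_{j\ge1}(-1)^je^{-\lambda_jt}-2\sum_{j\ge1}\int_0^te^{-\lambda_ju}\,\dot{\bar o}(t-u)\,du .
$$

Both series converge absolutely. The first term is alternating and lies in $[-4e^{-\pi^2t},0]$. The second has modulus at most $2F\sum_{j\ge1}(j\pi)^{-2}=F/3$. Therefore

$$
-4e^{-\pi^2t}-F/3\le c(1,t)-c_0(t)\le F/3.\tag{11}
$$

Next, $\bar n=c_0+\bar o$ satisfies $\dot{\bar n}=-\kappa_{\rm e}c_0$, so $2-\epsilon/2\le\bar n\le2$ on $[0,m]$. In particular $c_0\le2$, and (11) gives $F\le2\tilde\kappa(2+F/3)$. Since $\tilde\kappa\le1/60$, it follows that $F\le5\tilde\kappa=\epsilon/2$.

Hence $\bar o\le\epsilon/2$ and $c_0\ge2-\epsilon\ge1$. By (11), the ratio $c(1,t)/c_0(t)$ is at most $2$ on $[0,m]$, and at least $1-4e^{-\pi^2}-1/36>1/2$ on $[1,m]$. Multiplying by $\tilde\kappa$ proves (10). ∎

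### B. Proof of Theorem 3

Start the clock construction at time $t_k$ from any configuration with counts $(n,o)$. With respect to the interval $I_k$, let

- $Z_{\rm e}$ count the $n$ present NTs whose degradation clock does not ring,
- $Z_{\rm d}$ count the $o$ occupied receptors whose release clock does not ring,
- $Z_{\rm a}$ count the $C-o$ free receptors for which none of the $n$ binding clocks shared with present NTs rings.

The clocks are independent, so these variables have the laws of $B(n,q_{\rm e})$, $B(o,q_{\rm d})$, and $B(C-o,q_{\rm a}^{\,n})$. The objects counted stay present, occupied, and free, respectively. Thus, simultaneously for all $s\in I_k$,

$$
Z_{\rm e}\le N(s)\le n,\qquad Z_{\rm d}\le O(s)\le C-Z_{\rm a}.
$$

The chain can therefore visit a state outside $S=W_k(\boldsymbol\mu)$ only if

$$
Z_{\rm e}<N_-,\quad n>N_+,\quad Z_{\rm d}<O_-,\quad\text{or}\quad C-Z_{\rm a}>O_+ .
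$$

By (9), each of these events has $\boldsymbol\mu$-weighted probability less than $\epsilon$. Hence

$$
\sum_y\mu(y)\Pr\nolimits_y\{E_t\}<4\epsilon\qquad\text{for all }t\in I_k.\tag{12}
$$

Together with (6), this proves (a).

For (b), induction with (5) gives $0\le\hat{\boldsymbol\pi}^{(k)}(t)\le\boldsymbol\pi(t)$ entrywise. The error thus equals the total mass lost up to time $t$. By (5) and (12), each of the $k$ intervals loses less than $4\epsilon$. ∎

### C. Proof of Proposition 2

By (6), we must bound the probability that $X(t)\in S_k$ and $X(s)\notin S_k$ for some $s\in[t_k,t]$. The process $N$ is nonincreasing, and $O$ moves in unit steps. On this event, one of the following therefore occurs:

1. $N(t_k)>N_{\max}$.
2. $O(t_k)<O_{\min}$.
3. $O$ jumps down from level $O_{\min}$ during $I_k$.
4. $O$ jumps down from level $O_{\max}+1$ during $I_k$.

The first event has probability less than $\epsilon$ by (7), and the second by assumption. The expected number of downward jumps from level $j$ during $I_k$ is

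$$
\kappa_{\rm d}\,j\int_{I_k}\Pr\{O(s)=j\}\,ds ,
$$

which vanishes unless $1\le j\le C$. By assumption and Markov's inequality, each of the last two events thus has probability at most $\kappa_{\rm d}C\Delta t\,\epsilon$. Adding the four bounds proves the claim. ∎

## References

[1] S. Lotter, M. Schäfer, and R. Schober, "Molecular noise in synaptic communication," *IEEE Trans. NanoBiosci.*, 2022, doi:10.1109/TNB.2022.3183692. Statements and numbering refer to arXiv:2201.05431.

[2] S. Lotter, M. Schäfer, and R. Schober, "A chemical master equation model for synaptic molecular communication," in *Proc. IEEE WCNC*, 2022, pp. 2691–2696.

[3] B. Munsky and M. Khammash, "The finite state projection algorithm for the solution of the chemical master equation," *J. Chem. Phys.*, vol. 124, 044104, 2006.

[4] B. Munsky and M. Khammash, "A multiple time interval finite state projection algorithm for the solution to the chemical master equation," *J. Comput. Phys.*, vol. 226, pp. 818–835, 2007.

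[5] J. Kuntz, P. Thomas, G.-B. Stan, and M. Barahona, "The exit time finite state projection scheme: Bounding exit distributions and occupation measures of continuous-time Markov chains," arXiv:1801.09507, 2018.

[6] V. Wolf, R. Goel, M. Mateescu, and T. A. Henzinger, "Solving the chemical master equation using sliding windows," *BMC Syst. Biol.*, vol. 4, art. 42, 2010.

[7] A. Dendukuri, S. Chandrasekaran, and L. Petzold, "Flux-preserving adaptive finite state projection for multiscale stochastic reaction networks," arXiv:2512.17064, 2025.

[8] G. Ballif, L. Pfeiffer, and J. Ruess, "A partition method for bounding continuous-time Markov chain models of general reaction network," arXiv:2505.18735, 2025.

[9] T. E. Harris, "Additive set-valued Markov processes and graphical methods," *Ann. Probab.*, vol. 6, pp. 355–378, 1978.

[10] A. Papoulis and S. U. Pillai, *Probability, Random Variables, and Stochastic Processes*, 4th ed. McGraw-Hill, 2002.

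[11] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.
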